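\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\f{\mathbf{f}}
\def\g{\mathbf{g}}
\def\e{\mathbf{e}}
\def\m{\mathbf{m}}
\def\n{\mathbf{n}}
\def\p{\mathbf{p}}
\def\q{\mathbf{q}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\P{\mathcal{P}}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\regret{\mathrm{regret}}
\def\PVAR{\mathrm{PVAR}_T}
\def\hth{\widehat{\theta}}

\title{Regret Bound by Pruned Variation for Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{yang} bounded the regret for $L$-smooth convex costs by $\max(L,\sqrt{\sum_t\delta_t^2})$, where $\delta_t$ is the change of the gradient at trial $t$. This leading term is generally regarded as optimal. We show that any set of pairwise non-adjacent terms, chosen in hindsight, can be deleted from the sum, provided that the $O(\vartheta\log T)$ largest terms are added back. Here $\vartheta$ is the barrier parameter of the domain, which is $1$ for a ball and at most the dimension in general. The new bound never exceeds the old one by more than a constant factor, and it can be $O(\sqrt{\log T})$ when the old one is $\Theta(\sqrt T)$. Our first algorithm attains it with one gradient per trial and no knowledge of $L$ or the $\delta_t$. Our second algorithm is told which terms to delete and attains the optimal leading constant. A lower bound for every sequence $\delta_1,\ldots,\delta_T$ shows that the remaining sum is unavoidable.
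\end{abstract}

\section{Introduction}

In online convex optimization \citep{zinkevich}, a learner picks a point $\x_t$ in a compact convex set $\P\subseteq\R^d$ at each of $T\ge2$ trials. A convex function $c_t$ is then revealed, and the learner pays $c_t(\x_t)$. Its performance is measured by
\[
\regret=\sum_{t=1}^Tc_t(\x_t)-\min_{\uu\in\P}\sum_{t=1}^Tc_t(\uu).
\]
We normalize $\P$ so that it contains $0$ and lies in the unit ball. We assume that the costs are $L$-smooth, meaning $\|\nabla c_t(\x)-\nabla c_t(\z)\|\le L\|\x-\z\|$ on $\P$. Norms are Euclidean unless stated otherwise.

The worst-case regret is of order $\sqrt T$. For linear costs, \citet{hazan} replaced $T$ by the total variation of the cost vectors around their mean. \citet{yang} and \citet{chiang} replaced it by the sequential variation, now also called the gradient variation, and covered smooth convex costs. Their methods are instances of optimistic learning, in which the learner acts on a guess of the next gradient \citep{rakhlin}.

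Later work removed the need to know $L$ and allowed H\"older continuous gradients \citep{holder}, measured the variation at the comparator alone \citep{unconstrained}, and treated unknown curvature, dynamic regret and interval regret \citep{yan,sword,xie,yuzhao}. For general convex costs, these results all keep the square root of the full sum of squared changes. We ask whether the full sum is needed. We first recall the known bound and its limitation, and then introduce the quantity that replaces it.

\subsection{Sequential Variation}

Define the \emph{profile} of a cost sequence by
\[
\delta_1=\|\nabla c_1(0)\|,\qquad
\delta_t=\max_{\x\in\P}\|\nabla c_t(\x)-\nabla c_{t-1}(\x)\|\quad(t\ge2),
\]
and let $V_T=\sum_{t=1}^T\delta_t^2$. Theorem~1 of \citet{yang} gives a tuned algorithm with
\begin{equation}\label{eq:old}
\regret\le\max\big(L,\sqrt{V_T}\big).
\end{equation}
In that theorem, and in ours, the changes need only be measured along the iterates.

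Bound \eqref{eq:old} is tight for some profiles, but it is far from tight for others. Take $\P=[-1,1]$ and $c_t(x)=f_tx$, where $f_t$ repeats the pattern $1,1,-\frac12,-\frac12$ and $4$ divides $T$. Then $V_T=\Theta(T)$. With step size $\gamma$ and projection $\Pi$ onto $\P$, the algorithm behind \eqref{eq:old} is
\[
z_t=\Pi\Big(-\gamma\sum_{s\le t}f_s\Big),\qquad x_t=\Pi(z_{t-1}-\gamma f_{t-1}).
\]
For $j\ge1$ it has $x_{4j+3}\le x_{4j+2}$ and $x_{4j+4}\le x_{4j+1}$. Its regret against $-1$ in trials $4j+1,\ldots,4j+4$ is therefore at least
\[
\tfrac12(x_{4j+1}+1)=\tfrac12\min\{2,\ (1-\gamma j)_++\gamma/2\}.
\]
The sum over $j$ is $\Omega(\sqrt T)$ for every $\gamma$. Our first algorithm has regret $O(\sqrt{\log T})$ on this sequence. The reason is that each change is followed by a trial without change, in which the learner can win back what it lost.

\subsection{Pruned Variation}

Call $S\subseteq\{1,\ldots,T\}$ a \emph{cover} if it contains $t$ or $t+1$ for every $t<T$. A cover is what remains after deleting pairwise non-adjacent indices. We define the \emph{pruned variation} and the weight of the $k$ largest changes by
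\begin{equation}\label{eq:pvar}
\PVAR=\min_{S\text{ a cover}}\ \sum_{t\in S}\delta_t^2,
\qquad
J_k=\max_{|I|\le k}\ \sum_{t\in I}\delta_t^2 .
\end{equation}
Taking the smaller term of each adjacent pair produces a cover. Also, each element of a cover serves at most two pairs. Hence
\begin{equation}\label{eq:min}
\PVAR\le\sum_{t=1}^{T-1}\min(\delta_t,\delta_{t+1})^2\le2\,\PVAR .
\end{equation}
The odd indices and the even indices are both covers, so $\PVAR\le V_T/2$ always. The gap can be much larger. If each cost is kept for at least two trials, then $\PVAR=0$, whatever the costs and the switching times. If unit changes occur independently with probability $p$, then $V_T$ has mean $pT$, while $\PVAR$ has mean at most $p^2T$. The middle sum in \eqref{eq:min} is used in econometrics to estimate volatility in the presence of jumps \citep{andersen}. We are not aware of an earlier regret bound in terms of it.

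The closest earlier results exploit the profit that a good guess brings. For linear costs with guesses $\m_t$, \citet{cutkosky} bounds the unconstrained regret in terms of $\sum_t(\|\f_t-\m_t\|^2-\|\m_t\|^2)$. \citet{bhaskara} obtain related bounds on balls. These bounds assume bounded cost vectors and carry logarithmic factors. \citet{cevher} beat $\sqrt T$ in alternating play, where each linear cost is charged twice on a known schedule. Our proofs rely on the same negative term $-\|\m_t\|^2$. The new steps are to choose guesses that turn it into $\PVAR$, and to retain it on an arbitrary domain, with no bound on the gradients and no logarithm in the leading term.

Section~\ref{sec:main} gives the algorithms and their analysis, and Section~\ref{sec:conc} lists open problems. The lower bounds are proved in Appendix~A, and the extension to general norms in Appendix~B.

\section{Algorithms and Main Results}\label{sec:main}

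By passing to its linear span, we may assume that $\P$ has an interior. Let $\psi$ be a $\vartheta$-self-concordant barrier for $\P$ \citep{nn}, with $\vartheta\ge1$, minimizer $\x^\circ$ and $\psi(\x^\circ)=0$. One can take $\vartheta=1$ for a ball or an ellipsoid of any dimension, and $\vartheta=d$ for every convex body \citep{leeyue}. Throughout,
\[
k=\lceil2\vartheta\ln T\rceil .
\]
Our main result is
\begin{equation}\label{eq:new}
\regret=O\Big(L+\sqrt{\PVAR}+\sqrt{J_k}\Big).
\end{equation}
Since $\PVAR$ and $J_k$ are at most $V_T$, this implies \eqref{eq:old} up to an absolute constant in every dimension. Since $J_k\le k\max_t\delta_t^2$, the last term is $O(\sqrt{\vartheta\log T})$ for bounded changes. The next theorem shows that both variation terms are needed, whatever the profile.

\begin{theorem}\label{thm:lower}
Fix $\delta_1,\ldots,\delta_T\ge0$ and a possibly randomized learner that knows these numbers and observes each cost in full. There are linear costs $\f_t^\top\x$, with $\f_0=0$ and $\|\f_t-\f_{t-1}\|\le\delta_t$, on which its expected regret is at least
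\begin{itemize}
\item[(a)] $\sqrt{\PVAR}$, if $\P$ is the unit ball and $d\ge3$;
\item[(b)] $\frac14\operatorname{diam}(\P)\max(\sqrt{\PVAR},\sqrt{J_1})$, for every $\P$;
\item[(c)] $\sqrt{J_d/6}$, if $\P=[-d^{-1/2},d^{-1/2}]^d$.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark:} For integer $\vartheta$ we have $J_k\le\lceil2\ln T\rceil J_\vartheta$. So for linear costs on the ball or the cube, \eqref{eq:new} is the minimax regret of every profile, up to constants and a factor $\sqrt{\log T}$ on the last term alone. Part (c) also shows that some dependence on the domain is necessary.

\medskip
Both algorithms are optimistic versions of Follow the Regularized Leader (FTRL), with a quadratic plus a barrier as regularizer. Barriers were used in FTRL by \citet{ahr} and in optimistic FTRL by \citet{rakhlin}. \citet{bcl} added a barrier to another regularizer in order to stabilize its Hessian. For a parameter $K\ge k$, let
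\[
\Phi(\theta)=\max_{\x\in\operatorname{int}\P}\Big\{\theta^\top\x-\psi(\x)-\frac K2\|\x\|^2\Big\}.
\]
The maximizer is $\nabla\Phi(\theta)$. We write
\[
\|\vv\|_\theta^2=\vv^\top\nabla^2\Phi(\theta)\vv,\qquad
D(\p,\q)=\Phi(\p)-\Phi(\q)-\nabla\Phi(\q)^\top(\p-\q).
\]
For a comparator $\uu\in\P$, put $\uu'=(1-T^{-2})\uu+T^{-2}\x^\circ$. We use three properties of $\Phi$.
\begin{itemize}
\item[(P1)] $\Phi$ is convex and self-concordant on $\R^d$, and $\nabla\Phi$ takes values in $\P$.
\item[(P2)] $\|\vv\|_\theta\le\|\vv\|/\sqrt K$ for all $\vv$ and $\theta$.
\item[(P3)] $\theta^\top\uu'\le\Phi(\theta)-\Phi(0)+k+K/2$ for all $\theta$.
\end{itemize}
Self-concordance is preserved by adding a convex quadratic and by taking the conjugate \citep[Chapter~2]{nn}, which gives (P1). Property (P2) holds because the regularizer is $K$-strongly convex. Property (P3) follows from $\Phi(0)\le0$ and the standard barrier estimate $\psi((1-\zeta)\uu+\zeta\x^\circ)\le\vartheta\ln(1/\zeta)$.

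Let $\chi(s)=s-\ln(1+s)$. Self-concordance implies \citep[Theorems~4.1.6 and~4.1.7]{nesterov}
\begin{gather}
(1-s)\|\vv\|_\q\le\|\vv\|_\p\le\frac{\|\vv\|_\q}{1-s}\quad\text{if }s=\|\p-\q\|_\q<1,\label{eq:sc}\\
D(\p,\q)\ge\chi(\|\p-\q\|_\q)\quad\text{for all }\p,\q.\label{eq:chi}
\end{gather}
By (P2), $\Phi$ is $(1/K)$-smooth on $\R^d$. Together with $\operatorname{diam}(\P)\le2$, this gives
\begin{equation}\label{eq:smooth}
\frac K2\|\nabla\Phi(\p)-\nabla\Phi(\q)\|^2\le D(\p,\q)\le\min\Big\{\frac{\|\p-\q\|^2}{2K},\ 2\|\p-\q\|\Big\}.
\end{equation}

The algorithms observe only $\g_t=\nabla c_t(\x_t)$. Set $\x_0=0$ and $\g_{-1}=\g_0=0$. Smoothness and the profile enter the analysis only through
\begin{equation}\label{eq:only}
\Delta_t\le\delta_t+Ls_t,\qquad\text{where }\Delta_t=\|\g_t-\g_{t-1}\|,\quad s_t=\|\x_t-\x_{t-1}\|.
\end{equation}
In particular $\Delta_t\le\sqrt{J_k}+2L$, so $\|\sum_t\g_t\|\le T^2(\sqrt{J_k}+2L)$. By convexity and $\|\uu-\uu'\|\le2T^{-2}$,
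\begin{equation}\label{eq:shrink}
\sum_{t=1}^T\big(c_t(\x_t)-c_t(\uu)\big)\le\sum_{t=1}^T\g_t^\top(\x_t-\uu)
\le\sum_{t=1}^T\g_t^\top(\x_t-\uu')+2\sqrt{J_k}+4L .
\end{equation}

\subsection{An Extrapolated FTRL Algorithm for Online Convex Optimization}

The usual guess for $\g_t$ is $\g_{t-1}$. Algorithm~\ref{alg:1} overshoots it by twice the last change, and guesses $\g_{t-1}+2(\g_{t-1}-\g_{t-2})$. After an isolated change this is a less accurate prediction, but the extra profit outweighs the error. The scale $\lambda$ is tuned by doubling on an observed error term, as in \citet{adahedge}.

\begin{algorithm}[t]
\caption{Extrapolated FTRL}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input}: the potential $\Phi$ with $K=k$
\STATE \textbf{Initialization}: $\lambda=0$, $\theta=0$, $Z=0$
\FOR{$t=1,\ldots,T$}
\STATE Set $\m_t=3\g_{t-1}-2\g_{t-2}$
\STATE If $\lambda=0$, predict $\x_t=\x_0$. Otherwise set $\y_t=\theta-(K/\lambda)\m_t$ and predict $\x_t=\nabla\Phi(\y_t)$
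\STATE Observe $\g_t=\nabla c_t(\x_t)$
\STATE If $\lambda>0$, set $\theta^+=\theta-(K/\lambda)\g_t$, then $Z\leftarrow Z+D(\theta^+,\y_t)-D(\theta,\y_t)$, then $\theta\leftarrow\theta^+$
\STATE If $\lambda=0$ or $Z>K$, restart: $\lambda\leftarrow\max(2\lambda,\|\g_t-\m_t\|)$, $\theta\leftarrow0$, $Z\leftarrow0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every sequence of $L$-smooth convex costs, Algorithm~\ref{alg:1} satisfies
\[
\sum_{t=1}^Tc_t(\x_t)-\min_{\uu\in\P}\sum_{t=1}^Tc_t(\uu)\le C\Big(L+\sqrt{\PVAR}+\sqrt{J_k}\Big).
\]
\end{theorem}

\noindent\textbf{Remark:} The algorithm needs only $\psi$ and $T$. It is deterministic, so the costs may be chosen adaptively. Each trial takes one gradient and two strongly convex minimizations involving $\psi$.

\medskip
We first fix notation shared by both algorithms. A \emph{run} is an interval of trials $i,\ldots,j$ in which $\lambda>0$ is constant and $\x_t=\nabla\Phi(\y_t)$ for some points $\y_t$. Given a run, set $\theta_{i-1}=0$ and
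\[
\vv_t=-\frac K\lambda\g_t,\qquad \theta_t=\theta_{t-1}+\vv_t,\qquad
\e_t=\vv_t-\vv_{t-1},\qquad \hth_t=\theta_{t-1}+\vv_{t-1}.
\]
We use these relations, with the same $\lambda$, also for indices before $i$. Abbreviate $\|\cdot\|_{\hth_t}$ by $|\cdot|_t$.

Let $0<\rho\le\rho_0$, where $\rho_0\le1/8$ is a sufficiently small absolute constant. In what follows, $O(\cdot)$ hides absolute constants only. Define
\begin{gather*}
A_t=D(\theta_t,\y_t),\qquad N_t=D(\theta_{t-1},\y_t),\qquad E_t=2(1+\rho)A_t-2(1-\rho)N_t,\\
r_t=\frac{\|\e_t\|}{\sqrt K}=\frac{\sqrt K\Delta_t}{\lambda},\qquad
b_t=r_t^2\,\mathbf 1\{r_t>\rho^2\},\qquad
\nu_t=\min(\rho,|\vv_t|_{t+1}).
\end{gather*}
We call $t$ \emph{large} if $r_t>\rho^2$, and \emph{small} otherwise. By (P2), every local norm of $\e_t$ is at most $r_t$. The first lemma reduces the regret to $\sum_tE_t$. Its first two parts are the usual analysis of optimistic FTRL.

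\begin{lemma}\label{lem:run}
For a run $i,\ldots,j$, let $i'=\max(1,i-1)$ and $X=\sum_{t=i'}^js_t^2$. Then
\begin{align}
\sum_{t=i}^j\g_t^\top(\x_t-\uu')&\le\frac\lambda K\Big(k+\frac K2+\sum_{t=i}^j(A_t-N_t)\Big),\label{eq:a}\\
\sum_{t=i}^j(A_t-N_t)&\le\frac12\sum_{t=i}^jE_t-\frac{\rho K}4(X-8).\label{eq:b}
\end{align}
If $\lambda\ge2\rho^{-2}\sqrt{KJ_k/k}$, then also
\begin{equation}\label{eq:c}
\sum_{t=i'}^jb_t\le\frac{4K}{\lambda^2}\big(J_k+L^2X\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $A_t-N_t=\Phi(\theta_t)-\Phi(\theta_{t-1})-\vv_t^\top\x_t$. Summing over the run and applying (P3) to $\theta_j=\sum_{t=i}^j\vv_t$ gives \eqref{eq:a}.

Let $\z_t=\nabla\Phi(\theta_t)$. For $i<t\le j$, \eqref{eq:smooth} gives
\[
s_t^2\le2\|\x_t-\z_{t-1}\|^2+2\|\z_{t-1}-\x_{t-1}\|^2\le\frac4K(N_t+A_{t-1}).
\]
The other terms of $X$ total at most $8$. Now \eqref{eq:b} follows from $A_t-N_t=\frac12E_t-\rho(A_t+N_t)$.

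Under the condition on $\lambda$, a large $t$ has $\Delta_t>2\sqrt{J_k/k}$. By \eqref{eq:only}, either $\Delta_t\le2Ls_t$ or $\Delta_t\le2\delta_t$. In the second case $\delta_t^2>J_k/k$, so $\delta_t$ is among the $k$ largest entries of the profile. This proves \eqref{eq:c}.
\end{proof}

By \eqref{eq:sc} and Taylor's formula,
\begin{equation}\label{eq:quad}
2D(\p,\q)=(1+O(\rho))\,|\p-\q|_t^2\qquad\text{if }|\p-\hth_t|_t\le\rho\text{ and }|\q-\hth_t|_t\le\rho .
\end{equation}
To offset a loss in one trial by a profit in the next, we must compare consecutive local norms.

\begin{lemma}\label{lem:stable}
If $t$ is small, then $\nu_t=\nu_{t-1}+O(\rho^2)$. If in addition $\min(\nu_{t-1},\nu_t)<\rho$, then
\[
|\cdot|_{t+1}=(1+O(\rho))\,|\cdot|_t,\qquad
|\vv_t|_t=(1+O(\rho))\,\nu_t,\qquad
|\vv_{t-1}|_{t+1}=(1+O(\rho))\,\nu_{t-1}.
\]
\end{lemma}

\begin{proof}
There is nothing to prove if $\nu_{t-1}=\nu_t=\rho$. Otherwise, note that
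\[
\hth_{t+1}-\hth_t=\vv_{t-1}+2\e_t=\vv_t+\e_t .
\]
If $\nu_{t-1}<\rho$, this vector has length at most $\rho+2\rho^2$ in $|\cdot|_t$. If $\nu_t<\rho$, it has length at most $\rho+\rho^2$ in $|\cdot|_{t+1}$. In both cases \eqref{eq:sc} shows that the two norms agree up to a factor $1+O(\rho)$.

Consider the four lengths of $\vv_{t-1}$ and $\vv_t$ in these two norms. One of them is below $\rho$, and $\e_t$ has length at most $\rho^2$. So they differ from one another by $O(\rho^2)$, and all are at most $\rho+O(\rho^2)$. Truncation at $\rho$ therefore changes each by a factor $1+O(\rho)$. All the claims follow.
\end{proof}

The next lemma is the main step. When $\vv_{t-1}$ is short in the local norm, the problem behaves like an unconstrained quadratic one. When it is long, $N_t$ alone pays for any small change.

\begin{lemma}\label{lem:extra}
Consider a run with $i\ge2$ and $\y_t=\hth_t+2\e_{t-1}$. Then
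\[
\sum_{t=i}^jE_t\le1+16\sum_{t=i}^j\min(r_{t-1},r_t)^2+O(\rho^{-2})\sum_{t=i-1}^jb_t .
\]
\end{lemma}

\begin{proof}
Let $\alpha_t=\min(\rho^2,|\e_t|_t)$ and $\Gamma_t=\frac32\alpha_t^2-\frac52\nu_{t-1}^2$. Since $\Gamma_j-\Gamma_{i-1}\le4\rho^2\le1$, it suffices to prove that
\begin{equation}\label{eq:step}
E_t\le\Gamma_t-\Gamma_{t-1}+16\min(r_{t-1},r_t)^2+O(\rho^{-2})(b_{t-1}+b_t).
\end{equation}
We have $\theta_t-\y_t=\e_t-2\e_{t-1}$ and $\y_t-\theta_{t-1}=\vv_{t-1}+2\e_{t-1}$. By \eqref{eq:smooth}, $2A_t\le(r_t+2r_{t-1})^2$.

\emph{Case 1: $t-1$ or $t$ is large.} Then $E_t\le4A_t\le18(b_{t-1}+b_t)$. Also $|\Gamma_t-\Gamma_{t-1}|\le4\rho^2$ and $b_{t-1}+b_t>\rho^4$. This gives \eqref{eq:step}.

\emph{Case 2: both are small and $\nu_{t-1}=\rho$.} Here $A_t=O(\rho^4)$. Since $|\y_t-\hth_t|_t\le2\rho^2$, \eqref{eq:sc} gives
\[
\|\y_t-\theta_{t-1}\|_{\y_t}\ge(1-2\rho^2)(\rho-2\rho^2).
\]
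The function $\chi$ is increasing, and $2\chi(s)=s^2+O(s^3)$. So \eqref{eq:chi} yields $E_t\le-\rho^2+O(\rho^3)$. Lemma~\ref{lem:stable} at index $t-1$ gives $\Gamma_t-\Gamma_{t-1}=O(\rho^3)$. Thus \eqref{eq:step} holds when $\rho_0$ is small enough.

\emph{Case 3: both are small and $\nu_{t-1}<\rho$.} Now $|\vv_{t-1}|_t=\nu_{t-1}$ and $|\e_t|_t=\alpha_t$. The points $\theta_{t-1}$, $\theta_t$ and $\y_t$ are within $\rho$ of $\hth_t$ in $|\cdot|_t$, so \eqref{eq:quad} applies to both $A_t$ and $N_t$. For $p,q\ge0$ we have $4pq\le\frac14(p^2+q^2)+16\min(p,q)^2$. Hence
\[
|\e_t-2\e_{t-1}|_t^2\le\tfrac54|\e_t|_t^2+\tfrac{17}4|\e_{t-1}|_t^2+16\min(r_{t-1},r_t)^2 .
\]
Substituting $\e_{t-1}=\vv_{t-1}-\vv_{t-2}$ and expanding both sides verifies the identity
\[
|\vv_{t-1}+2\e_{t-1}|_t^2=3|\vv_{t-1}|_t^2-2|\vv_{t-2}|_t^2+6|\e_{t-1}|_t^2 .
\]
Lemma~\ref{lem:stable} at index $t-1$ gives $|\e_{t-1}|_t=(1+O(\rho))\alpha_{t-1}$ and $|\vv_{t-2}|_t=(1+O(\rho))\nu_{t-2}$. Subtracting the two displays, we obtain
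\begin{align*}
E_t\le{}&\tfrac54\alpha_t^2-\tfrac74\alpha_{t-1}^2-3\nu_{t-1}^2+2\nu_{t-2}^2+16\min(r_{t-1},r_t)^2\\
&+O(\rho)\big(\alpha_t^2+\alpha_{t-1}^2+\nu_{t-1}^2+\nu_{t-2}^2\big).
\end{align*}
Once the factor $O(\rho)$ is at most $\frac14$, the four coefficients are at most $\frac32,-\frac32,-\frac52,\frac52$ respectively. This is \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\rho=\rho_0$ and $\lambda_*=C_1(L+\sqrt{\PVAR}+\sqrt{J_k})$, where $C_1\ge2\rho_0^{-2}$ is a large absolute constant. Call the trials that use a given positive value of $\lambda$ a phase. Every initial segment $i,\ldots,j$ of a phase is a run as in Lemma~\ref{lem:extra}, and after step~7 of trial $j$ we have $Z=\sum_{t=i}^j(A_t-N_t)$.

We first show that no restart occurs once $\lambda\ge\lambda_*$ and $\lambda>0$. By \eqref{eq:only},
\[
\min(\Delta_{t-1},\Delta_t)\le\min(\delta_{t-1},\delta_t)+L\max(s_{t-1},s_t).
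\]
With \eqref{eq:min}, this gives
\[
\sum_{t=i}^j\min(r_{t-1},r_t)^2\le\frac{4K}{\lambda^2}\big(\PVAR+L^2X\big).
\]
Combining this with \eqref{eq:b}, \eqref{eq:c} and Lemma~\ref{lem:extra}, we find an absolute constant $C_2$, independent of $C_1$, such that
\[
Z\le\frac12+\frac{C_2K}{\lambda^2}\big(\PVAR+J_k+L^2X\big)-\frac{\rho_0K}4(X-8).
\]
For $C_1$ large enough, the coefficient of $X$ is nonpositive and $Z\le\frac12+\frac K4+2\rho_0K\le K$.

Next, $\|\g_t-\m_t\|\le3\max_s\Delta_s\le2\lambda_*$. Hence every value assigned to $\lambda$ is at most $2\lambda_*$. The positive values at least double each time, so their sum is at most $4\lambda_*$.

It remains to bound $\sum_t\g_t^\top(\x_t-\uu')$. By \eqref{eq:a} with $K=k$, a phase without a restart contributes at most $\frac52\lambda$. Suppose that a phase ends at trial $j$ with a restart to $\lambda^+$. Then $Z\le K$ before that trial, and by \eqref{eq:smooth},
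\[
\frac\lambda K(A_j-N_j)\le\frac{2\lambda}K\|\theta_j-\y_j\|=2\|\g_j-\m_j\|\le2\lambda^+ .
\]
So this phase contributes at most $\frac52\lambda+2\lambda^+$. Among the trials with $\lambda=0$, only the last can have $\g_t\ne0$. It contributes at most $2\|\g_t\|$, which is twice the first positive value of $\lambda$. The total is at most $\frac92\cdot4\lambda_*=18\lambda_*$, and \eqref{eq:shrink} finishes the proof.
\end{proof}

The proof bounds $\sum_t\g_t^\top(\x_t-\uu)$ for \emph{any} nonnegative numbers $\delta_t$ and $L$ that satisfy \eqref{eq:only}. Two recent refinements of \eqref{eq:old} therefore carry over to the pruned variation. Part (a) below strengthens Theorem~1 of \citet{holder}, and part (b) follows the argument of \citet{yan} and \citet{unconstrained}.

\begin{corollary}
Algorithm~\ref{alg:1} also has the following guarantees for convex costs.
\begin{itemize}
\item[(a)] If $\|\nabla c_t(\x)-\nabla c_t(\z)\|\le H\|\x-\z\|^\tau$ on $\P$ for some $\tau\in[0,1]$, the regret is $O(HT^{(1-\tau)/2}+\sqrt{\PVAR}+\sqrt{J_k})$.
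\item[(b)] If the costs are convex and $L$-smooth on $\R^d$, the regret against each $\uu\in\P$ obeys \eqref{eq:new} for the profile $\delta_t=\|\nabla c_t(\uu)-\nabla c_{t-1}(\uu)\|$, where $c_0=0$.
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{eq:pvar}, adding a sequence of Euclidean length $\ell$ to the profile increases each of $\sqrt{\PVAR}$ and $\sqrt{J_k}$ by at most $\ell$.

For (a), we have $s^\tau\le T^{-\tau/2}+T^{(1-\tau)/2}s$ for all $s\ge0$. So \eqref{eq:only} holds with the profile $\delta_t+HT^{-\tau/2}$ and with $L=HT^{(1-\tau)/2}$.

For (b), let $\beta_t=c_t(\uu)-c_t(\x_t)-\g_t^\top(\uu-\x_t)$, $\beta_0=0$ and $\beta=\sum_t\beta_t$. Smoothness on $\R^d$ gives $\|\g_t-\nabla c_t(\uu)\|^2\le2L\beta_t$. So \eqref{eq:only} holds with the profile $\delta_t+\sqrt{2L\beta_t}+\sqrt{2L\beta_{t-1}}$ and without the term $Ls_t$. The regret against $\uu$ equals $\sum_t\g_t^\top(\x_t-\uu)-\beta$, which is at most
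\[
C\big(\sqrt{\PVAR}+\sqrt{J_k}\big)+4C\sqrt{2L\beta}-\beta .
\]
The last two terms total at most $8C^2L$.
\end{proof}

\subsection{A Weighted FTRL Algorithm with the Optimal Constant}

We now determine the leading constant when the cover is given in advance. More generally, let $w_1,\ldots,w_T\in[0,1]$ satisfy
\begin{equation}\label{eq:w}
w_t+w_{t+1}\ge1\qquad(1\le t<T).
\end{equation}
Algorithm~\ref{alg:2} guesses $(1+\epsilon)w_t\g_{t-1}$, except that the deviation of this guess from $\g_{t-1}$ is clipped in the local norm.

\begin{algorithm}[t]
\caption{Weighted FTRL}\label{alg:2}
\begin{algorithmic}[1]
\STATE \textbf{Input}: weights $w_t$, parameters $\epsilon,\rho,\lambda>0$, and the potential $\Phi$ with $K=k/\epsilon$
\STATE \textbf{Initialization}: $\theta_0=\vv_0=0$
\FOR{$t=1,\ldots,T$}
\STATE Set $a_t=(1+\epsilon)w_t$, $\ \hth_t=\theta_{t-1}+\vv_{t-1}$ and $\bar\vv_{t-1}=\vv_{t-1}/\max(1,|\vv_{t-1}|_t/\rho)$
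\STATE Set $\y_t=\hth_t+(a_t-1)\bar\vv_{t-1}$ and predict $\x_t=\nabla\Phi(\y_t)$
\STATE Observe $\g_t=\nabla c_t(\x_t)$, and set $\vv_t=-(K/\lambda)\g_t$ and $\theta_t=\theta_{t-1}+\vv_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sharp}
There are absolute constants $\kappa,C>0$ with the following property. Let the costs be convex and $L$-smooth, let the weights satisfy \eqref{eq:w}, and let $\epsilon\in(0,1]$ and $\rho=\kappa\epsilon$. If
\[
\lambda\ge\max\Bigg\{\sqrt{\sum_{t=1}^Tw_t\delta_t^2},\ \ C\epsilon^{-5/2}\big(L+\sqrt{J_k}\big)\Bigg\},
\]
then Algorithm~\ref{alg:2} has $\regret\le(1+C\epsilon)\lambda$.
\end{theorem}

\noindent\textbf{Remark:} Suppose that upper bounds $\delta_t$ on the changes are known, and let $w$ be the indicator of an optimal cover. Theorems~\ref{thm:sharp} and~\ref{thm:lower}(a) show that the minimax regret on the unit ball, in any dimension $d\ge3$, is
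\[
(1+o(1))\sqrt{\PVAR}\qquad\text{whenever}\quad L+\sqrt{J_k}=o\big(\sqrt{\PVAR}\big).
\]
The choice $w_t=\frac12$ needs no information on when the changes occur. On every domain it gives $(1+o(1))\sqrt{V_T/2}$ whenever $L+\sqrt{J_k}=o(\sqrt{V_T})$. So even for a constant profile, \eqref{eq:old} improves by a factor of $\sqrt2$, and on the ball this factor is the best possible.

\medskip
The counterpart of Lemma~\ref{lem:extra} is the following.

\begin{lemma}\label{lem:weighted}
If $\rho\le\rho_0$ and $a_t\in[0,2]$, then trial $t$ of Algorithm~\ref{alg:2} satisfies
\[
E_t\le a_tr_t^2+(1-a_t)\nu_t^2-a_t\nu_{t-1}^2+O(\rho)(\nu_{t-1}^2+\nu_t^2)+O(\rho^{-2})\,b_t .
\]
\end{lemma}

\begin{proof}
In all cases $|\y_t-\hth_t|_t\le\rho$ and $\theta_t=\hth_t+\e_t$.

\emph{Case 1: $t$ is large.} By \eqref{eq:quad}, $D(\hth_t,\y_t)=O(\rho^2)$. The three-point identity and \eqref{eq:smooth} give
\begin{align*}
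A_t&=D(\theta_t,\hth_t)+D(\hth_t,\y_t)+\big(\nabla\Phi(\hth_t)-\nabla\Phi(\y_t)\big)^\top\e_t\\
&\le\tfrac12\Big(r_t+\sqrt{2D(\hth_t,\y_t)}\Big)^2=O(r_t^2+\rho^2).
\end{align*}
The terms of the claim that involve $\nu$ are $O(\rho^2)$. Since $r_t^2=b_t$ and $\rho^2<\rho^{-2}b_t$, the claim holds.

\emph{Case 2: $t$ is small and $\nu_{t-1}=\rho$.} Then $|\bar\vv_{t-1}|_t=\rho$, and \eqref{eq:quad} gives
\[
2A_t=(1+O(\rho))\,|\e_t-(a_t-1)\bar\vv_{t-1}|_t^2=(a_t-1)^2\rho^2+O(\rho^3).
\]
The vector $\y_t-\theta_{t-1}=\vv_{t-1}+(a_t-1)\bar\vv_{t-1}$ has length $|\vv_{t-1}|_t+(a_t-1)\rho\ge a_t\rho$ in $|\cdot|_t$. By \eqref{eq:sc} and \eqref{eq:chi},
\[
2N_t\ge2\chi\big((1-\rho)a_t\rho\big)=a_t^2\rho^2+O(\rho^3).
\]
Hence $E_t\le(1-2a_t)\rho^2+O(\rho^3)$. This is the claim, because $\nu_t^2=\rho^2+O(\rho^3)$ by Lemma~\ref{lem:stable}.

\emph{Case 3: $t$ is small and $\nu_{t-1}<\rho$.} No clipping occurs, so $\y_t=\theta_{t-1}+a_t\vv_{t-1}$. By \eqref{eq:quad}, up to an error $O(\rho)(|\vv_{t-1}|_t^2+|\vv_t|_t^2)$, the quantity $E_t$ equals
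\[
|\vv_t-a_t\vv_{t-1}|_t^2-a_t^2|\vv_{t-1}|_t^2=a_t|\e_t|_t^2+(1-a_t)|\vv_t|_t^2-a_t|\vv_{t-1}|_t^2 .
\]
Here $|\e_t|_t\le r_t$ and $|\vv_{t-1}|_t=\nu_{t-1}$, and Lemma~\ref{lem:stable} gives $|\vv_t|_t=(1+O(\rho))\nu_t$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
All $T$ trials form one run. Sum Lemma~\ref{lem:weighted} over $t$. For $1\le t<T$, the coefficient of $\nu_t^2$ is
\[
1-a_t-a_{t+1}+O(\rho)\le-\epsilon+O(\kappa\epsilon),
\]
which is nonpositive for a small enough $\kappa\le\rho_0$. Since $\nu_0=0$ and $\nu_T\le\rho$,
\[
\sum_{t=1}^TE_t\le(1+\epsilon)\frac K{\lambda^2}\sum_{t=1}^Tw_t\Delta_t^2+O(\epsilon^{-2})\sum_{t=1}^Tb_t+O(\epsilon^2).
\]
By \eqref{eq:only}, $\Delta_t^2\le(1+\epsilon)\delta_t^2+(2/\epsilon)L^2s_t^2$. As $K/k=1/\epsilon$, inequality \eqref{eq:c} applies when $C\ge2\kappa^{-2}$. Lemma~\ref{lem:run} now gives
\[
\sum_{t=1}^T\g_t^\top(\x_t-\uu')\le\frac\lambda2+\frac{(1+\epsilon)^2}{2\lambda}\sum_{t=1}^Tw_t\delta_t^2+O(\epsilon)\lambda
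+O(\epsilon^{-2})\frac{J_k+L^2X}\lambda-\frac{\kappa\epsilon\lambda}4X .
\]
For $C$ large enough, the coefficient of $X$ is nonpositive. The first two terms total at most $(1+O(\epsilon))\lambda$. The term with $J_k$ and the remainder in \eqref{eq:shrink} are $O(\epsilon)\lambda$.
\end{proof}

\noindent\textbf{Remark:} \citet{yang} also give a version of \eqref{eq:old} for a general norm, and that version can be pruned as well. Let $\|\cdot\|$ be any norm, and let $\omega$ be continuous and $1$-strongly convex on a convex body $\P$ with respect to it. After rescaling the norm and $\omega$, we may assume $0\le\omega\le\frac12$. Let $\x_0$ minimize $\omega$. Measure gradients in the dual norm $\|\cdot\|_*$, in the algorithms as well as in $L$ and $\delta_t$, and set $\delta_1=\|\nabla c_1(\x_0)\|_*$.

\begin{theorem}\label{thm:norm}
In this setting, Theorems~\ref{thm:main} and~\ref{thm:sharp} hold with $k=\lceil2d\ln T\rceil$ and
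\[
\Phi(\theta)=\ln\int_\P\exp\big(\theta^\top\x-K\omega(\x)\big)\,d\x .
\]
\end{theorem}

\section{Conclusions and Open Problems}\label{sec:conc}

For smooth convex costs, the sequential variation can be replaced by the pruned variation plus the $O(\vartheta\log T)$ largest squared changes. The pruned variation is necessary for every profile. When the profile is known and the other terms are of lower order, its square root is the exact asymptotic minimax regret on the ball.

Three questions remain. First, our upper and lower bounds on the term for the largest changes differ by up to $\sqrt{\log T}$ on the ball and the cube, and possibly by more on other domains. Second, the constant in Theorem~\ref{thm:main} is large. Appendix~A shows that the leading constant is at least $\sqrt2$ when the profile is unknown, but we do not know its optimal value. Third, it would be interesting to know whether the logarithmic variation bounds for strongly convex and exp-concave costs can be pruned in the same way.

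\section*{Appendix A: Proof of Theorem~\ref{thm:lower}}

We build random costs from independent uniform signs $\xi_t$, without reference to the learner. A lower bound on the average regret then holds for some fixed choice of signs.

\emph{Part (a).} Consider minimizing $\sum_tw_t\delta_t^2$ over $w\ge0$ subject to \eqref{eq:w}. The constraint matrix is the incidence matrix of a path, so it is totally unimodular and the minimum is $\PVAR$. By linear programming duality, there are $\sigma_t\ge0$ with $\sigma_0=\sigma_T=0$ such that
\[
\sigma_{t-1}^2+\sigma_t^2\le\delta_t^2\quad(1\le t\le T),\qquad\sum_t\sigma_t^2=\PVAR .
\]
We adapt the orthogonal adversary of \citet{abrt}. Let $\f_t=\xi_t\sigma_t\n_t$, where $\n_t$ is a unit vector orthogonal to both $\f_{t-1}$ and $\sum_{s<t}\f_s$. Such a vector exists because $d\ge3$. Then $\|\f_t-\f_{t-1}\|^2=\sigma_{t-1}^2+\sigma_t^2\le\delta_t^2$. The learner's expected cost is zero, and the best fixed cost is $-\|\sum_t\f_t\|=-\sqrt{\PVAR}$.

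\emph{Part (b).} Let $\n$ be a unit vector along a diameter of $\P$, and let $\mu_t=\min(\delta_t,\delta_{t+1})$ for $t<T$. By \eqref{eq:min}, the indices of one parity carry a sum $\sum\mu_t^2\ge\PVAR/2$. Set $\f_t=\xi_t\mu_t\n$ at these indices and $\f_t=0$ elsewhere. This respects the profile, and the learner's expected cost is zero. By symmetry and Khintchine's inequality, the expected regret is at least
\[
\frac{\operatorname{diam}(\P)}2\,\E\Big|\sum\xi_t\mu_t\Big|
\ge\frac{\operatorname{diam}(\P)}2\sqrt{\frac12\sum\mu_t^2}
\ge\frac{\operatorname{diam}(\P)}4\sqrt{\PVAR},
\]
where the sums run over the chosen parity.

For the other term, let $\delta_t$ be the largest entry. Set $\f_s=0$ for $s<t$ and $\f_s=\xi_t\delta_t\n$ for $s\ge t$. One point minimizes all these costs, so no trial has negative regret. Trial $t$ has expected regret at least $\operatorname{diam}(\P)\delta_t/2$.

\emph{Part (c).} For $d=1$, use the last construction. Let $d\ge2$ and $J_d>0$. Let $I$ index the nonzero entries among the $\lfloor d/2\rfloor$ largest, and put $J=\sum_{t\in I}\delta_t^2\ge J_d/3$. Give each $t\in I$ its own group of $n_t=\lceil d\delta_t^2/(2J)\rceil$ coordinates. This is possible because $\sum_{t\in I}n_t\le d/2+|I|\le d$.

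On the group of $t$, the entries of the cost vector are $0$ before trial $t$ and $\xi_t\delta_t/\sqrt{n_t}$ from trial $t$ on. All other entries are $0$. One corner of the cube is optimal for every group at every trial, so each group contributes nonnegative regret at each trial. At trial $t$, the group of $t$ contributes $\delta_t\sqrt{n_t/d}\ge\delta_t^2/\sqrt{2J}$ in expectation. The total is at least $\sqrt{J/2}\ge\sqrt{J_d/6}$. \hfill$\square$

\medskip
\noindent\textbf{Remark:} The leading constant $1$ cannot be attained when the profile is unknown. On the unit ball with $d\ge2$, use $n$ blocks of four cost vectors $\xi\n,\xi'\n,0,0$. In each block, $\xi$ and $\xi'$ are fresh signs and $\n$ is a unit vector orthogonal to the sum of the earlier blocks. The squared profile of a block is $(1,0,1,0)$ if $\xi=\xi'$ and $(1,4,1,0)$ otherwise.

If $M$ blocks have $\xi=\xi'$, then $\PVAR\le2(n-M)$ and $\|\sum_t\f_t\|=2\sqrt M$. Every learner thus has expected regret $2\,\E\sqrt M=(1-o(1))\sqrt{2n}$, while $\E\sqrt{\PVAR}\le\sqrt n$ and $J_k=O(\log n)$. A bound $c\sqrt{\PVAR}+O(\sqrt{J_k})$ for all linear cost sequences therefore requires $c\ge\sqrt2$.

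\section*{Appendix B: Proof of Theorem~\ref{thm:norm}}

Strong convexity and $0\le\omega\le\frac12$ place $\P$ within distance $1$ of $\x_0$, so $\operatorname{diam}(\P)\le2$. The proofs of Theorems~\ref{thm:main} and~\ref{thm:sharp} use only this fact, \eqref{eq:only} and (P1)--(P3). They expand squares only in the local norms, which come from inner products. Inequality \eqref{eq:smooth} holds for any pair of dual norms. It therefore suffices to check (P1)--(P3), with $\|\vv\|_*$ in (P2) and with $\x^\circ$ the centroid of $\P$.

\emph{(P1).} Let $Y$ have density proportional to $e^{-U}$ on $\P$, where $U(\x)=K\omega(\x)-\theta^\top\x$. Then $\nabla\Phi(\theta)=\E Y\in\P$. The second and third derivatives of $\Phi$ in a direction $\vv$ are the corresponding moments of $W=\vv^\top(Y-\E Y)$. Every centered log-concave real random variable satisfies $|\E W^3|\le2(\E W^2)^{3/2}$ \citep{entropic}. This is self-concordance.

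\emph{(P2).} The function $U$ is $K$-strongly convex. For $\x,\z\in\P$ with midpoint $\p$,
\[
\frac{\vv^\top(\x-\z)-U(\x)-U(\z)}2
\le-U(\p)+\frac{\|\vv\|_*\|\x-\z\|}2-\frac{K\|\x-\z\|^2}8
\le-U(\p)+\frac{\|\vv\|_*^2}{2K}.
\]
The Pr\'ekopa--Leindler inequality now gives
\[
\Phi(\theta+\vv)+\Phi(\theta-\vv)-2\Phi(\theta)\le\|\vv\|_*^2/K .
\]
Replace $\vv$ by $s\vv$, divide by $s^2$ and let $s\to0$.

\emph{(P3).} Restrict the integral defining $\Phi$ to $(1-T^{-2})\uu+T^{-2}\P$. This set has centroid $\uu'$ and volume $T^{-2d}\operatorname{vol}(\P)$. Jensen's inequality and $\omega\le\frac12$ give
\[
\Phi(\theta)\ge\theta^\top\uu'-K/2-2d\ln T+\ln\operatorname{vol}(\P).
\]
Since $\omega\ge0$, we have $\Phi(0)\le\ln\operatorname{vol}(\P)$, and (P3) follows. \hfill$\square$

\end{document}
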